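# Confidence Shells for Learned Source Coding: The PAC Redundancy of Online Learning at Small Error Probability

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the PAC redundancy of a lossless coder that is trained on $m$ symbols and keeps learning while it compresses $l$ more. The sources are smooth $d$-parameter iid or finite-state sources with probabilities bounded away from zero, and $l/m\to\tau\in(0,\infty)$. The redundancy converges to the least capacity of a Gaussian channel whose input set has Gaussian measure at least $1-P_e$. The main result treats this minimization over all sets, for $d\ge3$, for every $\tau$, and for $P_e$ below a threshold that depends only on $d$. For $d=3,4$ a spherical shell is exactly optimum. For $d\ge5$ the best shell is within $O(P_e^{4/(d-4)})$ of optimum, and it is exactly optimum unless its capacity-achieving input has mass within $O(P_e^{1/(d-4)})$ of the origin. If the amplitude of the confidence ball is fixed outside a discrete set, a shell is exactly optimum for every $d\ge3$ and all small $P_e$. As this amplitude grows, the optimum alternates infinitely often between the confidence ellipsoid and an ellipsoid with a hole around the estimate.**

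## I. Introduction

We consider a source $P_\theta$ with an unknown parameter $\theta\in\Lambda\subset\mathbb R^d$. A coder observes a training sequence $x^m$ and then compresses an independent test sequence $x^l$, to which it may keep adapting. Apart from rounding of codelengths, such a coder is a distribution $Q(\cdot|x^m)$ on test sequences. The best redundancy in the PAC (probably approximately correct) sense is, in nats,

$$a(m,l,P_e)=\inf\Big\{a:\ \exists Q,\ \sup_{\theta\in\Lambda}P_\theta\big(D(P_\theta^l\|Q(\cdot|X^m))>a\big)\le P_e\Big\}.\tag{1}$$

We let $m,l\to\infty$ with $l/m\to\tau\in(0,\infty)$. With $Z$ standard Gaussian in $\mathbb R^d$, define $\chi$ and the *amplitude* $A$ by

$$P(|Z|>\chi)=P_e,\qquad A=\chi\sqrt\tau.\tag{2}$$

Let $C(S)$ be the capacity of the channel $Y=X+Z$ with $X\in S$, and let $B_A$ be the centered ball of radius $A$.

The PAC criterion was studied in [2], [3] for coders that are frozen after training. Høst-Madsen, Amirani and Santhanam [1] considered online learning for binary iid sources. They gave the converse $C([-A,A])$ and a coder that mixes over a confidence interval, with a gap between the two.

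This suggests that with $d$ parameters one should mix over the confidence ellipsoid, and that the limit of (1) is $C(B_A)$. Section II shows that, for smooth sources with probabilities bounded away from zero, the limit is

$$a^*=\inf\{C(S):\ S\text{ compact},\ \gamma_\tau(S)\ge1-P_e\},\qquad \gamma_\tau=N(0,\tau I).\tag{3}$$

This is an isoperimetric problem for channel capacity. The rearrangement inequalities of [6] do not solve it. They compare with radially decreasing densities, while the optimum input on a ball lies on finitely many spheres [4], [5], in general with no formula for their radii.

Section III contains the main result, for $d\ge3$ and $P_e\le P_0(d)$, with no restriction on $\tau$ or on the shape of $S$. A spherical shell solves (3) exactly when $d=3,4$. For $d\ge5$ it does so up to a term of order at most $P_e^{4/(d-4)}$, which vanishes under an explicit condition. Section IV shows that the hole in the shell is really needed on infinitely many intervals of amplitudes. So $C(B_A)$ is not a valid converse for $d\ge3$, although for small $P_e$ it is within $O(P_e^{2/(d-2)})$ of the truth.

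The proof splits the channel into scalar channels along lines through the origin. It uses the contraction theorem of Aishwarya and Li [7]. Section IV uses the zero counting method of [8] and the local analysis that Ugolini [9] gives for $d\le2$.

## II. Online Learning as a Gaussian Problem

The source has a finite alphabet, a finite strongly connected state graph, a known initial state and a known next-state function. An iid source has one state. The probabilities $p_\theta(x|s)$ are positive, and $\theta\mapsto p_\theta$ is a smooth embedding of an open subset of $\mathbb R^d$. The set $\Lambda$ is a compact subset of it with nonempty interior.

Let $\gamma$ be the standard Gaussian law. For a compactly supported input $\pi$, put $u_\pi(x)=D(\delta_x*\gamma\|\pi*\gamma)$. The mutual information is $I(\pi)=\int u_\pi d\pi$, and for any other input $\nu$,

$$I(\nu)=\int u_\pi\,d\nu-D(\nu*\gamma\|\pi*\gamma).\tag{4}$$

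A compact set $S$ has a unique optimum input $\pi$. It is characterized [10] by

$$u_\pi\le I(\pi)\text{ on }S,\quad\text{with equality on the support of }\pi.\tag{5}$$

If inputs on a bounded set converge weakly, then $u_\pi$ converges locally uniformly with all derivatives. Hence the capacity and the optimum input are continuous in $S$ for the Hausdorff distance. Differentiation gives

$$\nabla^2u_\pi(x)=I-E\,\mathrm{Cov}(X|Y=x+Z),\qquad\int x\cdot\nabla u_\pi\,d\pi=\mathrm{mmse}(\pi),\tag{6}$$

where $\mathrm{mmse}(\pi)=E|X-E[X|Y]|^2\le d$. The *contraction theorem* [7, Theorem 1.7] states that applying a 1-Lipschitz map to the input cannot increase $I$.

**Theorem 1.** *For the sources above and every $P_e\in(0,1)$, $a(m,l,P_e)\to a^*$.*

We use two standard facts of local asymptotic normality [11], [12]. Let $F(\theta)$ be the Fisher information rate. For $\theta_n\to\theta$, let $P_{n,h}$ be the law of $n$ symbols at the parameter $\theta_n+(nF(\theta_n))^{-1/2}h$.

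- If $h_n\to h$ and $h_n'\to h'$, then under $P_{n,h_n}$ the variable $\log(P_{n,h_n'}/P_{n,h_n})$ is bounded in $L^2$ and converges in law to $(h'-h)\cdot Z-|h'-h|^2/2$. The convergence is joint for finitely many $h'$.
- There is an estimator $\hat\theta$, with values in a compact neighborhood of $\Lambda$, such that $(mF(\hat\theta))^{1/2}(\theta-\hat\theta)$ converges in law to $Z$, uniformly over $\theta\in\Lambda$.

By the first fact, for finitely supported $\pi$,

$$D\Big(P_{n,h_n}\Big\|\sum_{h'}\pi(h')P_{n,h'}\Big)\to u_\pi(h).\tag{7}$$

### A. Converse

Suppose that $a$ is achieved along a subsequence. Take $\theta_n$ to be a fixed interior point of $\Lambda$, and consider the sources $P_{l,h}$ with $h\in H=\delta\mathbb Z^d\cap B_k$.

For each $x^m$, the coder has redundancy at most $a$ on some subset $S$ of $H$. Under any prior on $S$, the mutual information between $h$ and $X^l$ is then at most $a$. Since $H$ has finitely many subsets, (7) shows that $C(S)\le a$ once $l$ is large.

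Now sum the success probabilities over $h\in H$. The likelihood ratios of the training sequence converge in law to limits of mean one, so they are uniformly integrable. With $\phi_\tau$ the density of $\gamma_\tau$, we obtain

$$(1-P_e)|H|\le\int\max_{S\subset H,\ C(S)\le a}\ \sum_{h\in S}\phi_\tau(h-y)\,dy.$$

As $k\to\infty$, the region $|y|>k$ contributes $o(|H|)$, and $\mathrm{vol}(B_k)/|H|\to\delta^d$. So some translate $S_\delta=S-y$ has $C(S_\delta)\le a$ and $\delta^d\sum_{h\in S_\delta}\phi_\tau(h)\ge1-P_e-\delta$.

Let $\delta\to0$ along a sequence for which $S_\delta$ converges locally, in the sense of Kuratowski, to a closed set $S$. Every finite subset of $S$ has capacity at most $a$, so $S$ is bounded and $C(S)\le a$. Convergence of Riemann sums gives $\gamma_\tau(S)\ge1-P_e$. Thus $a\ge a^*$.

### B. Coding

Let $S$ be admissible in (3). Choose a finitely supported $\pi$ with $u_\pi<C(S)+\delta$ on $S$. The same bound holds on a bounded open set $S'\supset S$, and $\gamma_\tau(S')>1-P_e$. Use the coder

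$$Q(\cdot|x^m)=\sum_h\pi(h)\,P^l_{\hat\theta+(lF(\hat\theta))^{-1/2}h}.$$

By (7) and compactness, for large $l$ its redundancy is at most $C(S)+2\delta$ whenever $(lF(\hat\theta))^{1/2}(\theta-\hat\theta)\in S'$. For large $m$ this event has probability at least $1-P_e$ for every $\theta\in\Lambda$. ■

For $d=1$, the map $x\mapsto|S\cap(-\infty,x]|$ contracts an admissible $S$ onto an interval of length at least $2A$. Then $a^*=C([-A,A])$, in agreement with [1]. From now on $d\ge3$.

## III. The Optimum Confidence Region

Consider the shells $\{\epsilon\le|x|\le R\}$ with $0\le\epsilon\le1/8$ and $\gamma_\tau$-measure $1-P_e$. The shell with $\epsilon=0$ is $B_A$. Their capacity is continuous in $\epsilon$ and tends to infinity with $R$, so it has a minimum $C$. We call a minimizer the *best shell*, and denote its optimum input by $\pi$.

**Theorem 2.** *For each $d\ge3$ there are positive constants $P_0$ and $K$ such that the following hold for all $P_e\le P_0$ and all $\tau>0$.*

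1. *If $d=3$ or $d=4$, then $a^*=C$.*
2. *If $d\ge5$, then with $\eta=P_e^{1/(d-4)}$,*
$$0\le C-a^*\le K\eta^4\,\pi(|X|\le K\eta).$$
3. *In all cases, $0\le C(B_A)-a^*\le KP_e^{2/(d-2)}$.*

Throughout the proof, $c$ and $K$ are positive constants that depend only on $d$ and may change from line to line.

### A. The outer boundary

For $R\ge A$ and $M>0$, put $b=R^2/\tau$ and

$$p(r)=\frac MR\Big(\frac rR\Big)^{d-1}e^{b(1-r^2/R^2)/2}.\tag{8}$$

This is a multiple of the density of $|X|$ under $\gamma_\tau$. It will be the price of coverage at radius $r$. Note that $e^{-b/2}\le e^{-\chi^2/2}\le P_e$, so $b$ is large when $P_e$ is small.

**Lemma 3.** *Let $K_0\ge1$ and $0<c_0\le1/(4K_0)$. For a compact $G\subset[0,\infty)$ and $r_1\in[R/2,R]$, put*

$$g=\frac{|[r_1,R]\setminus G|}R,\qquad f=\frac{|G\cap[R,\infty)|}R,\qquad\Phi^{\rm out}=\int_{G\cap[r_1,\infty)}p-\int_{r_1}^Rp.$$

*If $b$ is large in terms of $d,K_0,c_0$, then $\Phi^{\rm out}\le M(2/b-bg^2/8)$, and*

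$$\Phi^{\rm out}\le M[x-K_0(x^2+g^2)]\quad\text{whenever }\min(f,c_0)-g\le x\le c_0.$$

*Proof:* For $b\ge4d$, the ratio $p(tR)/p(R)$ is at least $1+b(1-t)/4$ on $[1/2,1]$, and at most $e^{-b(t-1)/2}$ on $[1,\infty)$. Hence

$$\Phi^{\rm out}/M\le\tfrac2b(1-e^{-bf/2})-g-bg^2/8.$$

The first term is at most $2/b$ and at most $f/(1+bf/4)$. For large $b$ it is therefore at most $f'-K_0f'^2$, where $f'=\min(f,c_0)$. This proves the second claim at $x=f'-g$. Finally, $x-K_0x^2$ is increasing for $x\le c_0$. ■

Let $\omega$ be a uniform unit vector and $\Omega(\kappa)=Ee^{\kappa\omega_1}$. We use the standard Bessel expansion, which may be differentiated twice:

$$\log\Omega(\kappa)=\kappa-\tfrac{d-1}2\log\kappa+\text{const}+O(1/\kappa),\qquad\kappa\to\infty.\tag{9}$$

In particular, the uniform input on a sphere of radius $r$ has

$$\mathrm{mmse}=r^2E\big[1-(\Omega'/\Omega)^2(r|Y|)\big]\ge c\min(r^2,1).\tag{10}$$

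*The case $A\le1$.* Put $R=A$, and let $u$ be the function $u_\pi$ of the uniform input on the sphere of radius $R$. It is convex by (6), so this input is optimum for $B_A$ by (5). Put $M=Ru'(R)$. By (6) and (10), $M\ge cR^2$.

Let $S$ be admissible. Project it onto $B_{(1+c_0)R}$, which does not increase its capacity. Apply Lemma 3 with $r_1=R/2$ to the ray $G=\{r\ge0:r\omega\in S\}$. If $g<1/2$, let $X=(1+x)R\omega$ be the farthest point of the projected set on this ray. Otherwise let $X$ be a fixed point of the projected set. By (4) and convexity of divergence,

$$C(S)\ge E\big[u(X)-\tfrac12|X-R\omega|^2\big].$$

The bracket is at least $C(B_A)+M(x-Kx^2)$ in the first case, and at least $C(B_A)-KM$ in the second. For small $c_0$ and large $b$, both are at least $C(B_A)+\Phi^{\rm out}$. Admissibility gives $E\Phi^{\rm out}\ge0$. Thus $a^*=C(B_A)$, and Theorem 2 holds. We now assume $A>1$.

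### B. The best shell

Let $\epsilon$ and $R$ be the radii of the best shell. Its input $\pi$ is rotation invariant. Let $\mu$ be the law of $|X|$, and write $u_\pi(x)=u(|x|)=v(|x|^2)$, with $u$ extended evenly. In (8) take

$$M=R\,u'(R)\,\mu\{R\},\qquad\text{and put}\quad\Pi(z)=\int_0^{\sqrt z}p.$$

**Lemma 4.** *For $0\le r\le R$,*

$$\mu[r-1,r+1]\le K\frac{(1+r)^{d-1}}{R^d},\qquad\mu[r-K,r+K]\ge c\frac{(1+r)^{d-1}}{R^d}.\tag{11}$$

*The first four derivatives of $u$ on $[-R,R]$, and the first two of $v$ on $[0,1]$, are bounded by $K$. Also $c\le M\le K$ and $\mu\{R\}\ge c/R$. For large $b$,*

$$-\mu\{\epsilon\}\,v'(\epsilon^2)=\Pi'(\epsilon^2)\le KR^{-d},\qquad\epsilon^{d-2}\le Ke^{-b/2}.\tag{12}$$

*Proof:* The uniform input and the Gaussian upper bound give $cR^d\le e^C\le KR^d$. Suppose that the unit ball around a support point $x$ has mass $\beta$. Then $C=u_\pi(x)\le\log(1/\beta)+1/2$. So every unit ball has mass at most $KR^{-d}$, and the output density $q$ is at most $KR^{-d}$.

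For $x$ in the shell, (5) and Jensen's inequality give $Eq(x+Z)\ge cR^{-d}$. By the upper bound just proved, inputs farther than a large constant $K$ from $x$ contribute less than half of this. So every ball of radius $K$ centered in $B_R$ has mass at least $cR^{-d}$. Covering and packing a sphere by balls gives (11).

It also follows that $|\log(e^Cq(x+y))|\le K(1+|y|^2)$ for $x\in B_R$. Convolving with derivatives of the Gaussian density bounds the derivatives of $u$. The bounds for $v$ follow because $u$ is even.

By (5), $u'$ vanishes at support radii in $(\epsilon,R)$, and $\mu\{\epsilon\}v'(\epsilon^2)\le0$. So (6) gives $\mathrm{mmse}(\pi)\le M\le d+K$. Revealing $|X|$ and using (10) gives $\mathrm{mmse}(\pi)\ge c\int\min(r^2,1)d\mu$. This integral is bounded below: for large $R$ by (11), and for bounded $R$ because $\int r^2d\mu\ge2C\ge c$. Hence $M\ge c$ and $\mu\{R\}\ge c/R$.

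To vary the shell, write $|X|^2=\epsilon^2+t(R^2-\epsilon^2)$ with $t\in[0,1]$. The optimum law of $t$ is unique. The envelope theorem therefore gives $\partial C/\partial(\epsilon^2)=\mu\{\epsilon\}v'(\epsilon^2)$ and $\partial C/\partial R=p(R)$. Along shells of fixed measure, $p(R)\,dR=p(\epsilon)\,d\epsilon$, so

$$\frac{dC}{d(\epsilon^2)}=\mu\{\epsilon\}v'(\epsilon^2)+\Pi'(\epsilon^2).\tag{13}$$

The first term lies in $[-KR^{-d},0]$. For large $b$, (13) is positive at $\epsilon=1/8$, so the minimum is not there. At $\epsilon=0$, (13) is nonpositive because $d\ge3$. So (13) vanishes at the minimum.

Now (8) gives $\epsilon^{d-2}e^{b(1-\epsilon^2/R^2)/2}\le K$. Thus $\epsilon$ is exponentially small in $b$, and (12) follows. ■

### C. Reduction to lines

Let $\tilde\mu$ be the symmetrization of $\mu$ on $[-R,R]$. Put

$$L(y)=\int e^{sy-s^2/2}\tilde\mu(ds),\qquad\bar L(\varrho)=\int\Omega(s\varrho)e^{-s^2/2}\mu(ds).$$

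The ratio $L(\omega\cdot Y)/\bar L(|Y|)$ is a probability density in $\omega$. For $Y=r\omega+Z$, its mean logarithm is

$$w(r)=E\log\frac{L(\omega\cdot Y)}{\bar L(|Y|)}=u(r)-u_{\tilde\mu}(r),$$

where $u_{\tilde\mu}$ refers to the scalar channel. For a scalar input $\nu$, define

$$J(\nu)=I(\nu)+\int w\,d\nu=\int u\,d\nu-D(\nu*\gamma\|\tilde\mu*\gamma).\tag{14}$$

Thus $J(\tilde\mu)=C$.

**Lemma 5.** *Let $S$ be compact. For $\omega$ in a measurable set $W$ of directions, let $\nu_\omega$ be a measurably chosen law on $\{s:s\omega\in S\}$. Then $e^{C(S)}\ge E[1_W\,e^{J(\nu_\omega)}]$.*

*Proof:* Draw $\omega$ with density $h$ proportional to $1_We^{J(\nu_\omega)}$. Draw $s$ from $\nu_\omega$, and send $X=s\omega$. Then $I(X;Y)=I(\omega;Y)+EI(\nu_\omega)$. The usual variational lower bound [13], with $L/\bar L$ in place of the true posterior density, gives $I(\omega;Y)\ge Ew(s)-E\log h(\omega)$. So $I(X;Y)\ge E[J(\nu_\omega)-\log h(\omega)]$, which is the claim. ■

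We need a tail bound for posteriors. Let $|r|\le R$, and let $s$ have law proportional to $e^{-(s-y)^2/2}\tilde\mu(ds)$. Bound the numerator by the first inequality in (11) and the normalization by the second. This gives

$$P(|s-r|>t)\le Ke^{-ct^2}\quad\text{for }t\ge K(1+|y-r|).\tag{15}$$

The same holds for $\mu$ when $r\ge0$. It also holds after applying to $\tilde\mu$ and $r$ a map with derivative in $[1/2,3/2]$.

The next lemma shows that $w$ varies slowly, although $\mu$ is discrete and unknown.

**Lemma 6.** *There is $R_1$, depending only on $d$, such that for $R\ge R_1$ and $r\ge R/2$,*

$$0<w'(r)\le K/R,\qquad|w''(r)|\le K/R^2.$$

*Proof:* We have $w(r)=Ew_0(r+Z_1)$, where $w_0(y)=\log L(y)-E\log\bar L(\varrho)$. Here $\varrho^2=y^2+\zeta$, and $\zeta$ is chi-square with $d-1$ degrees of freedom. Put $\bar y=\min(y,R)$. We claim that for $y\ge R/4$,

$$w_0(y)=\tfrac{d-1}2\big[\log(y\bar y)-\bar y/y\big]+\text{const}+O\big(1/(Ry)\big).\tag{16}$$

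Let $E_y$ denote expectation under the law proportional to $e^{-(s-y)^2/2}\mu(ds)$, and put $k=1+y-\bar y$. Then

$$E_y\,e^{(k+1)|s-\bar y|}\le K.\tag{17}$$

For $y\le R$ this follows from (15). For $y>R$, bound the normalization below by the atom at $R$, and use (11). In particular, $s<\bar y/2$ has probability at most $Ke^{-cy}$.

With the convex function $\psi(s)=\log\Omega(s\varrho)-sy$, we have

$$\log\frac{L(y)}{\bar L(\varrho)}=\log\frac{1+E_ye^{-2sy}}2-\log E_ye^{\psi(s)}.$$

The first term is $-\log2+O(e^{-cy})$. The left side is at most $2R\varrho$ in absolute value, so the event $\zeta>y$ contributes $O(e^{-cy})$.

Assume $\zeta\le y$, so that $\varrho-y\le1/2$. For $s\ge\bar y/2$ and large $R$, (9) gives

$$|\psi'(s)|\le\min\{1,K(1+\zeta)/R\},\qquad0\le\psi''(s)\le K/R^2.$$

For $s<\bar y/2$, it shows that $e^{\psi(s)-\psi(\bar y)}$ is bounded by a polynomial in $y$. Use Jensen's inequality from below. From above, use $\log t\le t-1$, Taylor's formula and (17). The result is

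$$\log E_ye^{\psi(s)}=\psi(\bar y)+\psi'(\bar y)E_y(s-\bar y)+O\Big(\frac{1+\zeta^2}{R^2k^2}\Big).$$

Now average over $\zeta$. Since $E(\varrho-y)=\frac{d-1}{2y}+O(y^{-3})$, (9) gives

$$E\psi'(\bar y)=\tfrac{d-1}2\Big(\frac1y-\frac1{\bar y}\Big)+O\Big(\frac1{R^2y}\Big)=O\Big(\frac k{Ry}\Big).$$

Also $E_y|s-\bar y|\le K/k$ and $Rk\ge y$. Evaluating $E\psi(\bar y)$ by (9) proves (16).

The main term of (16) has a continuous derivative between $c/y$ and $K/y$, and its second derivative is $O(R^{-2})$. Extend it linearly to $y<R/4$, where $|w_0(y)|\le KR(1+|y|)$. In the convolution with the remainder, let the derivatives fall on the Gaussian density. The remainder then contributes $O(1/(Rr))$ to $w'(r)$ and $w''(r)$. ■

For $\mathbf x=(x_+,x_-)$ with $|x_\pm|\le1/16$, define

$$T(\pm r)=\pm\big(r+16x_\pm R\,(r/R-3/4)_+^2\big),\qquad0\le r\le R.$$

This map fixes $[-3R/4,3R/4]$, sends $\pm R$ to $\pm(1+x_\pm)R$, and has derivative in $[1/2,3/2]$.

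**Lemma 7.** *Let $R\ge R_1$ and $V=u_{T\tilde\mu}+w$. Then*

$$J(T\tilde\mu)\ge C+\tfrac M2(x_++x_-)-K|\mathbf x|^2.$$

*Moreover $|V-C|\le K$ on the support of $T\tilde\mu$, and $V-u$ has $C^3$ norm at most $K|\mathbf x|$ on $[-3R/4,3R/4]$.*

*Proof:* We have

$$V(Tr)=w(Tr)-E\log\int e^{Z_1(Ts-Tr)-(Ts-Tr)^2/2}\,\tilde\mu(ds).$$

By Lemma 6, the first two $\mathbf x$-derivatives of $w(Tr)$ are bounded.

The difference $Ts-Tr$ is affine in $\mathbf x$, with gradient at most $K|s-r|$. So the derivatives of the second term are bounded by polynomials in $|Z_1|$ and posterior moments of $|s-r|$. By (15), their expectations are bounded. This applies to two derivatives in $\mathbf x$. Where $Tr=r$, it also applies to one derivative in $\mathbf x$ together with up to three in $r$.

At $\mathbf x=0$ we have $V=u$, which gives the last two claims. Next, $J(T\tilde\mu)=\int V(Tr)\,\tilde\mu(dr)$ has bounded second derivatives in $\mathbf x$. The divergence in (14) has zero gradient at $\mathbf x=0$, and $u'=0$ at the support radii in $(3R/4,R)$. So both first derivatives at $\mathbf x=0$ equal $M/2$. ■

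### D. The converse on one line

Let $S$ be admissible in (3). For a direction $\omega$, put

$$G_\pm=\{r\ge0:\pm r\omega\in S\},\qquad\Phi=\frac12\sum_\pm\Big(\int_{G_\pm}p-\int_\epsilon^Rp\Big).$$

Admissibility gives $E\Phi\ge0$. Let $\mathrm{err}=0$ for $d\le4$, and $\mathrm{err}=K\eta^4\mu[0,K\eta]$ for $d\ge5$. For each $\omega$ with $1+\Phi-\mathrm{err}>0$, we construct an input $\nu$ on the line such that

$$e^{J(\nu)-C}\ge1+\Phi-\mathrm{err}.\tag{18}$$

The construction is explicit, and measurable in $\omega$. It uses a small constant $c_0\le1/16$, fixed at the end. If $R<R_1$, the input lies in the projection of $S$ onto $B_{(1+c_0)R}$, which suffices by the contraction theorem. Quantities defined for each half-line carry a sign $\pm$, which we often omit.

*Step 1: the price of the missing points.* Let $r_1$ be the first point of $G$ in $[R/2,3R/4]$, and define $f,g,\Phi^{\rm out}$ as in Lemma 3. If $g>c_0$ on either side, the first bound of that lemma gives $\Phi<-1$ for large $b$. The same is true if $r_1$ does not exist, by applying the lemma from $R/2$. So we may exclude these cases.

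Put $r_0=1/(8\sqrt b)$. By (12), $\epsilon\le r_0/2$ for large $b$. Define

$$\rho=\min(\min G,2r_0),\qquad\alpha=\Pi'(\epsilon^2)(\rho^2-\epsilon^2),$$

$$\Sigma=\big[\Pi(\rho^2)-\Pi(\epsilon^2)-\alpha\big]+\int_{[\rho,r_1]\setminus G}p.$$

Then $|\alpha|\le KR^{-d}$, and

$$\Phi=\frac12\sum_\pm(\Phi^{\rm out}-\alpha-\Sigma).\tag{19}$$

Let $\lambda=R^{-d}e^{b/2}$. For $0<r\le2r_0$, (8) shows that $p(r)$ is comparable to $\lambda r^{d-1}$ and that $\Pi''(r^2)\ge c\lambda r^{d-4}$. Hence the bracket in $\Sigma$ is at least

$$c\lambda\max(\rho,\epsilon)^{d-4}(\rho^2-\epsilon^2)^2.\tag{20}$$

Expressions of this form are read as zero when the two radii coincide. If $\rho>r_0$, (20) is at least $c\Pi(\rho^2)$. Therefore, in all cases,

$$\Sigma\ge c\int_{[r_0,r_1]\setminus G}p.\tag{21}$$

*Step 2: the input.* If $R\ge R_1$, put $x=\min(f,c_0)-g$ and $\nu_0=T\tilde\mu$. If $R<R_1$, put $x=\min(\max G/R-1,c_0)$ and $\nu_0=\tilde\mu$. In both cases $x$ is in the range allowed by Lemma 3. Modify $\nu_0$ as follows, and renormalize.

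- **Gaps.** Let $U$ be a component of $(r_0,r_1]\setminus G$. If $|U|\le1$, move its mass to its outer endpoint. Otherwise delete its mass.
- **Center.** If either $G_\pm$ misses $[r_0,2r_0]$, call the center *bad* and delete all mass in $[-r_0,r_0]$. Otherwise, for a support radius $r\in(\epsilon,r_0]$, let $r^\pm$ be the first point of $G_\pm$ at or beyond $r$. For $r=\epsilon$, let $r^\pm=\rho_\pm$. Replace the pair $\sigma_r=(\delta_r+\delta_{-r})/2$ by the law $\sigma_r'$ on $\{r^+,-r^-\}$ that has *mean zero*.
- **Outer part, if $R<R_1$.** Move the atom at $R$ to $(1+x)R$. Move the mass in $(r_1,R)$ inward to the nearest point of $G$, a distance of at most $gR$.

Call the result $\nu$. Put $\Delta_r=\sum_\pm|(r^\pm)^2-r^2|$ and

$$\mathcal E=\sum_\pm\sum_U\mu(U)\min(|U|,1)+\int_{[0,r_0]}\Delta_r^2\,\mu(dr).$$

If the center is bad, replace the integral by $R^{-d}$. The deleted mass $\beta$ is at most $K\mathcal E$.

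*Step 3: the information of the input.* We show that, with $K_0$ independent of $c_0$ and $b$,

$$e^{J(\nu)-C}\ge1+\frac12\sum_\pm\big\{M[x-K_0(x^2+g^2)]-\alpha\big\}-K_0\mathcal E\tag{22}$$

whenever the right side is positive. For large $K_0$, positivity forces $\beta\le1/2$.

Let $V=u_{\nu_0}+w$, which equals $u$ if $R<R_1$. By (4),

$$J(\nu)=J(\nu_0)+\int V\,d(\nu-\nu_0)-D(\nu*\gamma\|\nu_0*\gamma).$$

By convexity, the divergence is at most $-\log(1-\beta)$ plus the average divergence between the outputs of the new and old pieces. So the modifications can be estimated separately. Deletion and renormalization cost at most $K\beta$. A short gap costs at most $K\mu(U)|U|$, because $V$ is Lipschitz there. A bad center costs at most $KR^{-d}$, and this bound also absorbs $\alpha$.

For a center that is not bad, the zero mean removes the first-order term. In divided differences, any smooth $h$ satisfies

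$$\int h\,d\sigma_r'=h(0)+r^+r^-\,h[-r^-,0,r^+].$$

Since $|r^+r^--r^2|\le\Delta_r$ and $r^2|r^\pm-r|\le\Delta_r$,

$$\Big|\int h\,d(\sigma_r'-\sigma_r)\Big|\le K\Delta_r\|h\|_{C^3[-1,1]}.\tag{23}$$

Take $h(s)=e^{sy-s^2/2}$, and bound divergence by chi-square divergence. This gives $D(\sigma_r'*\gamma\|\sigma_r*\gamma)\le K\Delta_r^2$. Take $h=V-u$, and use Lemma 7. This gives an error of at most $K|\mathbf x|\Delta_r\le K(|\mathbf x|^2+\Delta_r^2)$. For $u$ itself, Taylor's formula for $v$ gives

$$\int u\,d(\sigma_r'-\sigma_r)\ge v'(r^2)(r^+r^--r^2)-K\Delta_r^2.$$

Here $v'(r^2)=0$ unless $r=\epsilon$. At $r=\epsilon$, (12) and $\rho_+\rho_-\le(\rho_+^2+\rho_-^2)/2$ give

$$\mu\{\epsilon\}v'(\epsilon^2)(\rho_+\rho_--\epsilon^2)\ge-\tfrac12(\alpha_++\alpha_-).$$

If $R\ge R_1$, Lemma 7 bounds $J(\nu_0)$. If $R<R_1$, then $J(\nu_0)=C$, and $u''$ is bounded by (6). Since $u'=0$ at the support radii in $(r_1,R)$, the outer moves contribute at least $\frac12\sum_\pm[Mx-K(x^2+g^2)]$. Adding these estimates, and using $M\ge c$ and $e^t\ge1+t$, proves (22).

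If $R\ge R_1$, the mass beyond $r_1$ must still be placed in $G$. Move each point $s\in[r_1,(1+x)R]$ to the first $r\ge r_1$ with $r_1+|G\cap[r_1,r]|=s$. Such an $r$ exists because $x\le f-g$. It belongs to $G$, and $r\ge s$. These moves, on both half-lines, are undone by a contraction, so $I$ does not decrease. By Lemma 6, $\int w\,d\nu$ does not decrease either. Hence (22) still holds.

*Step 4: the price covers the cost.* Let a gap $U$ have outer endpoint $t$, so that $r_0\le t\le3R/4$. By (11) and (8),

$$\mu(U)\min(|U|,1)\le KR^{-d}(1+t)^{d-1}|U|,\qquad\int_Up\ge cR^{-d}e^{7b/32}t^{d-1}|U|.$$

The ratio of these bounds tends to zero uniformly as $b\to\infty$. So does the ratio of $R^{-d}$ to $\int_{r_0}^{2r_0}p$. By (21), the gaps and a bad center contribute $o(1)(\Sigma_++\Sigma_-)$ to $\mathcal E$.

If the center is not bad, every support radius $r\le r_0$ satisfies

$$\Sigma_\pm\ge c\lambda\max(r,r^\pm)^{d-4}\big((r^\pm)^2-r^2\big)^2.\tag{24}$$

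For $r=\epsilon$ or $r<\rho_\pm$, this follows from (20). Otherwise $[r,r^\pm)$ lies in $[\rho_\pm,r_1]\setminus G_\pm$, and (24) follows by integrating $p$ over it.

Recall that $\mu[0,r_0]\le KR^{-d}$. If $d\le4$, the power of the maximum in (24) is at least one. The integral in $\mathcal E$ is then at most $Ke^{-b/2}(\Sigma_++\Sigma_-)$.

If $d\ge5$, split the terms according to whether $\max(r,r^\pm)$ exceeds $K_1\eta$. Since $\eta^{d-4}\ge e^{-b/2}$, those that do contribute at most $KK_1^{4-d}(\Sigma_++\Sigma_-)$. The others contribute at most $K(K_1\eta)^4\mu[0,K_1\eta]$. Choosing $K_1$ large and then $b$ large, we obtain in every dimension

$$K_0\mathcal E\le\tfrac12(\Sigma_++\Sigma_-)+\mathrm{err}.$$

Now fix $c_0=\min(1/16,1/(4K_0))$. By Lemma 3 and (19), the right side of (22) is at least $1+\Phi-\mathrm{err}$ for large $b$. This proves (18).

*Proof of Theorem 2:* Average (18) over $\omega$ and apply Lemma 5. This gives $e^{C(S)-C}\ge1-\mathrm{err}$ for every admissible $S$, which proves parts 1 and 2. By (4), (5) and Lemma 4,

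$$C(B_A)\le\max_{r\le R}u(r)\le C+K\epsilon^2\le C+KP_e^{2/(d-2)}.$$

This proves part 3. ■

## IV. When the Shell Has a Hole

Let $\pi_A$ be the optimum input on $B_A$, and write $u_{\pi_A}(x)-C(B_A)=v_A(|x|^2)$. Divide the amplitudes into three classes:

- $\mathcal A_0$: $\pi_A$ has no atom at the origin.
- $\mathcal A_1$: it has one, and $v_A'(0)<0$.
- $\mathcal A_2$: it has one, and $v_A'(0)=0$.

**Theorem 8.** *Let $d\ge3$. The set $\mathcal A_2$ has no finite accumulation point, and each of $\mathcal A_0$ and $\mathcal A_1$ contains open intervals arbitrarily far from zero. For fixed $A$ and $\tau=A^2/\chi^2$, the following hold.*

1. *If $A\in\mathcal A_0$, then $a^*=C(B_A)$ for $P_e\le P_0(d,A)$.*
2. *If $A\in\mathcal A_1$, then $a^*<C(B_A)$ for every $P_e\in(0,1)$. For $P_e\le P_0(d,A)$, $a^*$ equals the capacity of the best shell. Its inner radius is $P_e^{1/(d-2)+o(1)}$ as $P_e\to0$.*

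*Proof:* The analysis of $\pi_A$ follows [8], [9]. We give it because we need it for $d\ge3$.

*Counting zeros.* Let $\sigma$ be a nonzero radial signed measure of polynomial growth, with no atom at the origin and $n$ sign changes in the radius. Put $c(t)=\int|x|^{2t}e^{-|x|^2/2}\sigma(dx)$. As a function of $z=|y|^2$, the density of $\sigma*\gamma$ is $e^{-z/2}\sum_jb_jc(j)z^j$, with all $b_j>0$.

By Laguerre's rule of signs, $c(t)$ has at most $n$ zeros on $[0,\infty)$. By Descartes' rule, the number of positive zeros of the series is at most the number of sign changes of its coefficients [14, Part V]. Each such sign change, and each initial vanishing coefficient, gives a zero of $c(t)$. So the series has at most $n$ zeros in $[0,\infty)$, counted with multiplicity. An atom at the origin changes only the constant coefficient. The same count for the derivative of the series, with Rolle's theorem, shows that it adds at most one zero.

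Let $\pi_A$ have $N$ spheres of positive radius and $\iota\in\{0,1\}$ atoms at the origin. Let $q$ be its output density. For a constant $q_0>0$, $v_A$ is the Gaussian smoothing of $\log(q_0/q)$. Apply the count first to $q_0\,dx-\pi_A$, and then to $\log(q_0/q)$. It shows that $v_A$ has at most $2N+\iota$ zeros.

By (6), the outer sphere carries mass and $v_A'(A^2)>0$. By (5), the support accounts for $2N+\iota-1$ zeros, and all zeros in $(0,A^2)$ have even multiplicity. So the zeros in $(0,A^2)$ are exactly the inner spheres, and each is exactly double. The order of the zero at the origin is at most $\iota+1$.

*Varying the amplitude.* Let $A'$ be close to $A$. By continuity, $\pi_{A'}$ has exactly one sphere near each of the $N$ spheres of $\pi_A$. Any other support is near the origin, and there are three cases.

- If $v_A(0)<0$, there is none.
- If $v_A(0)=0$ and $v_A'(0)<0$, there is at most an atom at the origin. If it is present, $A'\in\mathcal A_1$. It is present if $\iota=1$.
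- If $v_A(0)=v_A'(0)=0$, then $A\in\mathcal A_2$ and $v_A''(0)<0$. There is exactly one more support radius. If it is positive, then $v_{A'}(0)<0$.

Thus $\mathcal A_1$ is open, and $N+\iota$ can jump only in its closure. Likewise, $N$ can jump only in the closure of the open set $\{A:v_A(0)<0\}\subset\mathcal A_0$. The proof of (11) applies to balls and gives $N\to\infty$ as $A\to\infty$. So both open sets are unbounded.

*Discreteness.* Suppose that $A$ is an accumulation point of $\mathcal A_2$. Then $A\in\mathcal A_2$, by continuity and the zero count. Consider inputs with an atom at the origin, $N-1$ inner spheres and an outer sphere of radius $A'$. Their mutual information, and the Taylor coefficients of their functions $u_\pi$, are real analytic in the masses and radii. Indeed, for nearby complex parameters the outer sphere dominates $q(y)$ at large $|y|$, so $\log q$ has a holomorphic branch of quadratic growth.

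At $\pi_A$, a change of the masses and of the inner radii $r_j$ has second variation

$$-\int\frac{(\delta q)^2}q+\sum_j\pi_A(|X|=r_j)\,u_{\pi_A}''(r_j)\,(\delta r_j)^2.$$

This is negative definite, because $u_{\pi_A}''(r_j)<0$ and Gaussian convolution is injective. So the stationary points form an analytic branch in $A'$. It contains $\pi_{A'}$ for all nearby $A'\in\mathcal A_2$. Hence $v'(0)$ vanishes identically along the branch.

The strict second-order conditions above now show that (5) holds along the branch. So a neighborhood of $A$ lies in $\mathcal A_2$. The accumulation points of $\mathcal A_2$ therefore form an open and closed subset of $(0,\infty)$. It is empty, since $(0,1]\subset\mathcal A_0$.

*Part 1.* The case $A\le1$ was proved in Section III-A. For $A>1$, (12) gives $\epsilon\to0$ as $P_e\to0$. So $\pi_A$ is eventually supported in the best shell. Then $C=C(B_A)$ and $\pi=\pi_A$. This input has no mass near the origin, and Theorem 2 gives $a^*=C$.

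*Part 2.* The derivative (13) at $\epsilon=0$ equals $\pi_A\{0\}v_A'(0)<0$, whatever $P_e$ is. Hence $a^*<C(B_A)$.

Now let $P_e\to0$. The shell and the ball have equal measure, so $\int_A^Rp=\Pi(\epsilon^2)$. Since $p\ge M/R$ on $[A,R]$, (12) gives $R-A\le K\epsilon^2$. Therefore $b-\chi^2\to0$ and $\pi\to\pi_A$.

Near zero, $v'$ is then negative, so all mass near the origin lies on the inner rim. Thus $\mu\{\epsilon\}v'(\epsilon^2)\to\pi_A\{0\}v_A'(0)$. By (12), $\epsilon^{d-2}$ is of exact order $e^{-\chi^2/2}=P_e^{1+o(1)}$. For $d\ge5$ this gives $\epsilon/\eta\to\infty$, so the error term in Theorem 2 vanishes. ■

## V. Conclusion

The principle of [1], to form a confidence set from the training sequence and then code universally over it, is asymptotically optimum for smooth sources with probabilities bounded away from zero. For $d\ge3$ and small $P_e$, no coder improves on the confidence ellipsoid by more than $O(P_e^{2/(d-2)})$, at any ratio of test to training length.

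The exact optimum can nevertheless differ from the ellipsoid. When the best prior has a nondegenerate atom at the estimate, the coder gains by spending part of its error probability on training sequences that are unusually accurate.

Several cases are not settled here. For $d\ge5$, exact optimality of the shell is not proved when its input has mass within $K\eta$ of the origin. The threshold $P_0(d)$ is not explicit, and (3) is not solved here for larger $P_e$ or for $d=2$. If $\Lambda$ is enlarged to include vanishing probabilities, $a^*$ remains a converse, but the Poisson regime of [1], [2] may increase the redundancy.
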